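# Sharp Size Bounds for Heteroskedasticity and Autocorrelation Robust Tests of Arbitrary Form, with an Application to Trend Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pötscher and Preinerstorfer (2019) give a condition under which all F-type tests with an everywhere continuous and nonnegative definite covariance estimator have size one. We remove both requirements on the estimator and obtain a size bound that is best possible in every covariance model. For semialgebraic covariance models we obtain a sharp bound for all measurable tests. It implies a dichotomy: either every Wald-like test has size one, or an explicit F-type statistic can be size-controlled at every level. In general covariance models the dichotomy fails, and the infimal size can be any number between zero and one. We also show that under AR(2) errors every trend test whose power tends to one at distant alternatives has size one.

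## 1 Introduction

A robust test of an affine restriction in a linear regression should be valid for all error covariance matrices in a given set, the covariance model. Preinerstorfer and Pötscher (2016) and Pötscher and Preinerstorfer (2018, 2019) study when some critical value achieves this in finite samples. We refer to the last paper as PP. Its central result, Theorem 3.1, shows that nonsphericity-corrected F-type tests have size one for all critical values once a certain linear space derived from the covariance model lies in the span of the regressors.

That theorem requires the covariance estimator to be continuous and nonnegative definite on the entire sample space. Estimators with a nonempty exceptional set $N$ are thus excluded. Such sets arise from prewhitening, from data-driven bandwidths, and from the corrections of Vogelsang (1998) and Bunzel and Vogelsang (2005). PP have two further results for this case. Their Theorem 3.12 needs a covariance model containing all sums of an AR(2) process and white noise. Their Theorem A.4 needs a single restriction and an estimator that is defined, and vanishes, almost everywhere on a suitable space.

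Related work concerns particular classes of statistics. Preinerstorfer (2017) treats prewhitened estimators, and Pötscher and Preinerstorfer (2023) treat the wild bootstrap. Pötscher and Preinerstorfer (2024, 2025) treat the usual heteroskedasticity robust statistics, obtaining a necessary and sufficient condition for a single restriction. In another line of work, Gleser and Hwang (1987), Dufour (1997), and Bertanha and Moreira (2020) show that valid confidence sets cannot be almost surely bounded near a point of nonidentification. These results need convergence of densities, or a boundary condition on the confidence set under the limiting distribution. In our problem the limiting distributions may be singular, and a well-designed test can exploit this.

These results leave open whether size one is a defect of the statistics considered or of the testing problem itself. We show that both occur, and we determine when. The relevant object is the set $\mathfrak D$ of limits of normalized residual covariance matrices along sequences for which the estimation error dominates the residuals. Our results are as follows.

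1. For every covariance model and every $N$, we find the infimal size of F-type tests with a nonnegative definite estimator having exceptional set $N$ (Theorem 3.2). The case $N=\emptyset$ gives Theorem 3.1 of PP.
2. For semialgebraic covariance models, which include ARMA, heteroskedastic, clustered, and spatial autoregressive errors, we give a sharp size bound for all tests (Theorem 3.4). It yields a necessary and sufficient condition for the existence of a valid Wald-like test (Theorem 3.5).
3. For a single restriction, the same condition decides whether any valid test can have power tending to one (Theorem 4.1). Without semialgebraicity, such tests may exist at the 6% level and not at the 4% level (Theorem 4.3).
4. The size-one result of PP for models containing the AR(2) processes holds for every test whose power tends to one (Theorem 5.1). The white noise component in their size-one results for specific trend tests is therefore not needed.

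Several ingredients come from earlier work. A rescaled limit of the residual covariance matrix appears, under a nondegeneracy condition, in Theorem 5.19 of Preinerstorfer and Pötscher (2016). Weak limits and mixtures of null distributions are used by Dufour (1997) and Bertanha and Moreira (2020). Inflating a variance estimator near a subspace is the idea of Vogelsang (1998). To pass from continuous to measurable tests we use the parametrization theorem of Yomdin (1987) and Gromov (1987).

Section 2 sets up the framework. Sections 3 and 4 treat size and power, and Section 5 treats trend testing. The proofs are in the appendices.

## 2 Framework

### 2.1 The model and basic notation

Let $\mathbf Y=X\beta+\mathbf U$, where $X$ is a nonrandom $n\times k$ matrix of rank $k$, $1\le k<n$, and $\mathbf U\sim N(0,\sigma^2\Sigma)$. Here $0<\sigma^2<\infty$, and $\Sigma$ ranges over the *covariance model* $\mathfrak C$, a nonempty set of positive definite matrices. We test $R\beta=r$, where $R$ is $q\times k$ of rank $q\geq1$. Subtracting from $\mathbf Y$ a vector $X\beta_0$ with $R\beta_0=r$, we assume $r=0$ without loss of generality.

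Put $\mathfrak M=\operatorname{span}(X)$, $\mathfrak M_0=\{X\beta:R\beta=0\}$, and $m=n-k$. Let $\Pi_0$, $\Pi_1$, and $\Pi$ be the orthogonal projections onto $\mathfrak M_0$, $\mathfrak M\cap\mathfrak M_0^\perp$, and $\mathfrak M^\perp$. Then $\Pi y$ is the residual vector, and the least squares estimator $\hat\beta$ satisfies
$$(R\hat\beta(y))'(R(X'X)^{-1}R')^{-1}R\hat\beta(y)=\|\Pi_1y\|^2 .$$
Thus $F(y)=\|\Pi_1y\|^2/\|\Pi y\|^2$, set to zero on $\mathfrak M$, is a multiple of the classical F-statistic.

We write $P_{\mu,V}$ for the possibly singular $N(\mu,V)$ distribution and $E_{\mu,V}$ for its expectation. The letter $\mathbf G$ denotes a standard normal vector of the appropriate dimension. "Null set" and "a.e." refer to Lebesgue measure on the space at hand. A supremum over the empty set is zero.

A *test* is a Borel function $\phi:\mathbb R^n\to[0,1]$. Its size is
$$\operatorname{size}(\phi)=\sup\{E_{\mu_0,\sigma^2\Sigma}\,\phi:\ \mu_0\in\mathfrak M_0,\ \sigma^2>0,\ \Sigma\in\mathfrak C\}.$$
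A statistic $T$ is *size-controllable* if the size of the rejection region $\{T\ge C\}$ tends to zero as $C\to\infty$. For a linear space $\mathcal L$, the group $G(\mathcal L)$ consists of the maps $y\mapsto cy+x$ with $c\ne0$ and $x\in\mathcal L$.

### 2.2 Classes of tests

Call $N\subseteq\mathbb R^n$ *admissible* if it is a closed, $G(\mathfrak M)$-invariant null set. The following is Assumption 1 of PP.

**Assumption 1.** The set $N$ is admissible. On its complement, $\check\beta$ and $\check\Omega$ are continuous functions with values in $\mathbb R^k$ and in the symmetric $q\times q$ matrices. For $c\ne0$ and $b\in\mathbb R^k$ they satisfy $\check\beta(cy+Xb)=c\check\beta(y)+b$ and $\check\Omega(cy+Xb)=c^2\check\Omega(y)$. The matrix $\check\Omega$ is nonsingular a.e.

The associated *F-type statistic* is $T=(R\check\beta)'\check\Omega^{-1}R\check\beta$ where this is defined, and zero elsewhere. It is $G(\mathfrak M_0)$-invariant, so its null distribution does not depend on $\mu_0$ or $\sigma^2$. We call $T$ *nonnegative* if $\check\Omega$ is nonnegative definite outside $N$.

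A nonempty admissible $N$ contains $\mathfrak M$. Hence
$$\delta_N(y)=\operatorname{dist}(y,N)/\|\Pi y\|,\qquad y\notin\mathfrak M,$$
is continuous, $G(\mathfrak M)$-invariant, and at most one. For continuous $H:(0,1]\to(0,\infty)$, take $\check\beta=\hat\beta$ and $\check\Omega(y)=H(\delta_N(y))\|\Pi y\|^2R(X'X)^{-1}R'$. This gives the nonnegative F-type statistic
$$T=F/H(\delta_N)\quad\text{on }\mathbb R^n\setminus N.\tag{1}$$

We also need two much larger classes. For any test $\phi$ define
$$\phi_c(y)=\operatorname*{ess\,inf}_{\mu\in\mathfrak M,\ \|\Pi_1\mu\|\ge c}\phi(\mu+\Pi y),\qquad \phi_\infty=\lim_{c\to\infty}\phi_c .$$
Thus $\phi_\infty$ describes the decision, given the residuals, when $R\hat\beta$ is far from the hypothesized value. By Fubini's theorem these functions are Borel, and
$$\phi(y)\ge\phi_c(y)\mathbf 1\{\|\Pi_1y\|\ge c\}\quad\text{a.e.}\tag{2}$$

**Definition 2.1.** A test is *Wald-like* if $\phi_\infty=1$ a.e. It is *distance-consistent* if, for some positive definite $V$, we have $E_{\mu,V}\phi\to1$ whenever $\mu\in\mathfrak M$ and $\|\Pi_1\mu\|\to\infty$.

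Tests based on nonnegative F-type statistics are Wald-like. This remains true if the estimators are merely measurable, and if the critical value is any finite measurable function of the residuals. A test obtained from a confidence set $R\hat\beta(y)+B(\Pi y)$, with $B(\Pi y)$ bounded a.e., is also Wald-like.

By (2), Wald-like tests are distance-consistent. Distance-consistency is equivalent to
$$\int(1-\phi(\mu+y))p(y)\,dy\to0\quad\text{as }\|\Pi_1\mu\|\to\infty,\ \mu\in\mathfrak M,\quad\text{for every }p\in L^1(\mathbb R^n).\tag{3}$$
Indeed, a Gaussian density is bounded away from zero on bounded sets, and bounded functions with bounded support are dense in $L^1$. In particular, the property does not depend on $V$.

## 3 Results on size

### 3.1 F-type tests in general covariance models

**Definition 3.1.** For $\Sigma\in\mathfrak C$ let
$$\nu(\Sigma)=\frac{\operatorname{tr}(\Pi_1\Sigma)}{\operatorname{tr}(\Pi\Sigma)},\qquad D(\Sigma)=\frac{\Pi\Sigma\Pi}{\operatorname{tr}(\Pi\Sigma)} .$$
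Let $\mathfrak D$ be the set of all limits of $D(\Sigma_j)$ along sequences $\Sigma_j\in\mathfrak C$ with $\nu(\Sigma_j)\to\infty$, and put
$$\mathcal U=\bigcup_{D\in\mathfrak D}\big(\mathfrak M+\operatorname{span}(D)\big).$$

PP work with a different object. They normalize the matrices $(I-\Pi_0)\Sigma(I-\Pi_0)$ to norm one and take the closure of the resulting set. Their collection $\mathbb J(\mathfrak M_0,\mathfrak C)$ consists of the column spaces of the matrices in this closure that have rank less than $m+q$. It does not depend on the norm. The hypothesis of their Theorem 3.1 turns out to say just that $\mathfrak D$ is nonempty.

**Lemma 3.1.** *Some $\mathcal S\in\mathbb J(\mathfrak M_0,\mathfrak C)$ satisfies $\mathcal S\subseteq\operatorname{span}(X)$ if and only if $\mathfrak D\ne\emptyset$.*

**Theorem 3.2.** *Let $\mathfrak C$ be any covariance model.*

1. *Let $T$ be an F-type statistic, and let $O$ be the interior of the set of $y\notin N$ at which $\check\Omega(y)$ is nonnegative definite. For every real $C$, every $\mu_0\in\mathfrak M_0$, and every $\sigma^2>0$,*
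$$\sup_{\Sigma\in\mathfrak C}P_{\mu_0,\sigma^2\Sigma}(T\ge C)\ \ge\ \sup_{D\in\mathfrak D}P_{0,D}(O).$$
*For nonnegative $T$ the right-hand side equals*
$$a(N):=\sup_{D\in\mathfrak D}P_{0,D}(\mathbb R^n\setminus N).$$

2. *For every admissible $N$ there is a nonnegative F-type statistic $T$ with exceptional set $N$ such that the size of $\{T\ge C\}$ converges to $a(N)$ as $C\to\infty$.*

If $\mathfrak D\ne\emptyset$, then $a(\emptyset)=1$, and we recover Theorem 3.1 of PP. More generally, a nonnegative statistic has size one as soon as $N$ has measure zero within a single space $\operatorname{span}(D)$.

Since $N$ is closed and invariant, $a(N)=0$ is equivalent to $\mathcal U\subseteq N$. As $\mathcal U$ is itself $G(\mathfrak M)$-invariant, we obtain the following.

**Corollary 3.3.** *Let $N$ be admissible. A size-controllable nonnegative F-type statistic with exceptional set $N$ exists if and only if $\mathcal U\subseteq N$. One exists for some $N$ if and only if the closure of $\mathcal U$ is a null set.*

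This is an existence statement. A particular statistic may fail even though $\mathcal U\subseteq N$.

**Example 3.1.** Test the mean of a stationary series of length $n\ge3$. Thus $X=e_+=(1,\dots,1)'$ and $R=1$. Let $\Sigma_{ij}=(1+\theta(i-j)^2)^{-1}$ with $0<\theta\le1$, and put $w=(1,\dots,n)'$. Then $\nu(\Sigma)\to\infty$ exactly when $\theta\to0$, and
$$\Pi\Sigma\Pi=2\theta\,\Pi ww'\Pi+O(\theta^2).$$
Hence $\mathcal U=\operatorname{span}(e_+,w)$. All statistics covered by Theorem 3.1 of PP have size one, yet a size-controllable F-type statistic exists. The condition $N=\emptyset$ therefore cannot simply be deleted from that theorem.

### 3.2 Arbitrary tests in semialgebraic covariance models

A set is *semialgebraic* if it is a finite union of sets described by finitely many polynomial equations and inequalities. Images of such sets under rational maps are again semialgebraic. The models for ARMA errors of given orders, arbitrary stationary errors, arbitrary heteroskedasticity, clustered errors, and spatial autoregressions are all of this kind.

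For a Borel function $\psi:\mathbb R^n\to[0,1]$ define
$$a^*(\psi)=\min_Z\ \sup_{D\in\mathfrak D}\int_{\mathfrak M^\perp\setminus Z}\psi\,dP_{0,D},$$
where $Z$ ranges over the Borel null sets of $\mathfrak M^\perp$. The minimum is attained by the union of a minimizing sequence.

**Theorem 3.4.** *Let $\mathfrak C$ be semialgebraic.*

1. *Every test $\phi$ satisfies $\operatorname{size}(\phi)\ge a^*(\phi_\infty)$.*
2. *Let $\psi$ be $G(\mathfrak M)$-invariant, and let $\alpha>0$ satisfy $\alpha\ge a^*(\psi)$. Then there is a $G(\mathfrak M_0)$-invariant test $\phi$ with $\operatorname{size}(\phi)\le\alpha$ and $\phi_\infty=\psi$ a.e.*
3. *We have $a^*(1)=1$ if $\mathcal U$ has an interior point, and $a^*(1)=0$ otherwise.*

Part 1 assumes neither continuity nor invariance of the test. Parts 1 and 2 identify exactly which invariant behavior at infinity is compatible with a given level. For Wald-like tests this gives a dichotomy, whose positive half can be made explicit.

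**Theorem 3.5.** *Let $\mathfrak C$ be semialgebraic.*

1. *If $\mathcal U$ has an interior point, every Wald-like test has size one.*
2. *If $\mathcal U$ has no interior point, then $N=\mathfrak M\cup\operatorname{cl}(\mathcal U)$ is admissible, and the nonnegative F-type statistic $F\delta_N^{\,p}$ is size-controllable for all sufficiently large $p$.*

**Remark 3.6.** (i) The condition involves only $X$, $R$, and $\mathfrak C$. If these are specified with rational coefficients, it can in principle be decided by quantifier elimination.

(ii) Part 1 can apply even when every $D\in\mathfrak D$ is singular on $\mathfrak M^\perp$. Take $X=(1,0,0)'$, $R=1$, and $\Sigma=\operatorname{diag}(t,\,vv'+t^{-1}I_2)$ with $t\ge1$ and $\|v\|=1$. Every $D$ has rank one, but $\mathcal U=\mathbb R^3$. Each limit on its own can be accommodated by a suitable statistic, whereas the whole family cannot.

## 4 Results concerning power

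For a single restriction, the condition in Theorem 3.5 also governs tests that are described only through their power.

**Theorem 4.1.** *Let $\mathfrak C$ be semialgebraic and $q=1$. If $\mathcal U$ has an interior point, every distance-consistent test has size one. Otherwise, distance-consistent tests exist at every level $\alpha>0$.*

In the first case, consider any test of size less than one and any fixed error covariance matrix. Then the power stays bounded away from one along some sequence with $\|R\beta\|\to\infty$.

**Remark 4.2.** The assumption $q=1$ is needed. Let $X$ consist of the first two standard basis vectors, $R=I_2$, and $\Sigma=\operatorname{diag}(t,t^{-1},1,\dots,1)$ with $t\geq1$. Then $\mathcal U=\mathbb R^n$. However, $|y_1y_2|/\|\Pi y\|^2$ is pivotal under the null. Under $P_{\mu,I}$ it diverges in probability as $\|\mu\|\to\infty$, $\mu\in\mathfrak M$, since one of $y_1,y_2$ diverges and the other has a uniformly bounded density. For $q\geq2$ and general semialgebraic models, our characterization thus covers Wald-like tests but not all distance-consistent ones.

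Next we show that both dichotomies can fail when $\mathfrak C$ is not semialgebraic.

**Theorem 4.3.** *Let $X$ and $R$ be arbitrary with $n-k\ge3$, and let $a\in(0,1)$. There is a covariance model in which every distance-consistent test has size at least $a$, while for some nonnegative F-type statistic the size of $\{T\ge C\}$ converges to $a$ as $C\to\infty$.*

The proof uses a set of Besicovitch type. The spaces $\operatorname{span}(D)$, $D\in\mathfrak D$, in the construction are the same for all $a$. Hence the probabilities in Theorem 3.2 cannot in general be replaced by a condition on these spaces alone.

## 5 Consequences for testing hypotheses on deterministic trends

### 5.1 Covariance models containing the AR(2) processes

For $\gamma\in[0,\pi]$ let $E_{n,s}(\gamma)$ be the $n\times2$ matrix with rows $(j^s\cos j\gamma,\ j^s\sin j\gamma)$. As in PP, let $\rho(\gamma)$ be the smallest integer $s\ge0$ with $\operatorname{span}(E_{n,s}(\gamma))\not\subseteq\mathfrak M_0$. Let $\mathfrak C_{\mathrm{AR}(2)}$ be the set of $n\times n$ correlation matrices of stationary autoregressions of order at most two.

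**Theorem 5.1.** *Let $\mathfrak C\supseteq\mathfrak C_{\mathrm{AR}(2)}$, let $q$ be arbitrary, and suppose that*
$$\operatorname{span}(E_{n,\rho(\gamma)}(\gamma))\subseteq\operatorname{span}(X)\quad\text{for some }\gamma\in[0,\pi].\tag{4}$$
*Then $\mathfrak D$ contains a matrix of rank $n-k$, and every distance-consistent test has size one.*

Theorem 3.10 of PP obtains size one under the same conditions, but only for nonnegative F-type statistics with $N=\emptyset$. For stationary models, condition (4) cannot be weakened: if it fails, $F$ is size-controllable over all stationary Gaussian errors (Pötscher and Preinerstorfer 2018, Theorem 3.8).

**Corollary 5.2.** *Let $\mathfrak C\supseteq\mathfrak C_{\mathrm{AR}(2)}$. Suppose that $X$ contains the regressors $1,j,\dots,j^d$, or the regressors $\cos j\omega$ and $\sin j\omega$ for some $\omega\in(0,\pi)$. If the column of $R$ belonging to one of these regressors is nonzero, every distance-consistent test has size one.*

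In particular, the size-one conclusions in Corollaries 5.6 and 5.8–5.10 of PP hold under pure AR(2) errors. No other bandwidth rule, prewhitening scheme, or bootstrap critical value can repair these tests while keeping them distance-consistent.

### 5.2 Vogelsang's statistics in other covariance models

Let $N=\operatorname{span}(X,U)$, where $U$ is a matrix of additional regressors and $\mathfrak M\subsetneq N\subsetneq\mathbb R^n$. Consider F-type statistics with linear $\check\beta$ and
$$\check\Omega(y)=Q_1(y)\exp\big\{c\,(Q_2(y)/Q_3(y)-1)\big\}\,\Omega_0,\qquad c>0.\tag{5}$$
Here $\Omega_0$ is positive definite, and $Q_1,Q_2,Q_3$ are nonnegative definite quadratic forms with kernels $\mathfrak M$, $\mathfrak M$, and $N$.

For $c>0$ this covers the statistics of Vogelsang (1998). It also covers the $J$-corrected statistics of Bunzel and Vogelsang (2005) with fixed positive definite weights. Indeed, in the formulas in Section 5.1.2 of PP, $1+J$ is a ratio of two residual sums of squares.

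**Corollary 5.3.** *Let $\mathfrak C$ be semialgebraic. A statistic of the form (5) is size-controllable if $\mathcal U\subseteq\operatorname{span}(X,U)$. Otherwise it has size one for every critical value.*

For instance, these statistics are size-controllable in Example 3.1 when $U=w$.

## Appendix A: Proofs for Section 3.1

We use three simple facts.

First, a centered Gaussian vector $\mathbf Z$ in a $d$-dimensional space satisfies $\|\mathbf Z\|^2\ge d^{-1}E\|\mathbf Z\|^2\,\chi_1^2$, where the $\chi_1^2$ variable comes from its leading principal component. Let $\mathbf Y_\Sigma\sim N(0,\Sigma/\operatorname{tr}(\Pi\Sigma))$, which is a null distribution. Then $\Pi\mathbf Y_\Sigma\sim P_{0,D(\Sigma)}$, and
$$\Pr(\|\Pi_1\mathbf Y_\Sigma\|\le c)\le\Pr\big(\chi_1^2\le qc^2/\nu(\Sigma)\big).\tag{A.1}$$

Second, $F(\mathbf Y_\Sigma)\ge x\nu(\Sigma)$ requires $\|\Pi_1\mathbf Y_\Sigma\|^2\ge x^{1/2}\nu(\Sigma)$ or $\|\Pi\mathbf Y_\Sigma\|^2\le x^{-1/2}$. Markov's inequality and the first fact give
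$$P_{0,\Sigma}(F\ge x\nu(\Sigma))\le\eta(x):=x^{-1/2}+\Pr(\chi_1^2\le mx^{-1/2}).\tag{A.2}$$
The function $\eta$ decreases to zero.

Third, let $f:\mathbb R^n\setminus\mathfrak M\to[0,1]$ be upper semicontinuous and $G(\mathfrak M)$-invariant. For each $\varepsilon>0$ there is a $t$ such that
$$\nu(\Sigma)\ge t\ \Longrightarrow\ E_{0,\Sigma}f\le\sup_{D\in\mathfrak D}E_{0,D}f+\varepsilon.\tag{A.3}$$
Otherwise the inequality would fail along a sequence with $\nu(\Sigma_j)\to\infty$. By compactness we may assume $D(\Sigma_j)\to D\in\mathfrak D$. Since $E_{0,\Sigma_j}f=E_{0,D(\Sigma_j)}f$ and none of these measures charges $\mathfrak M$, this contradicts the portmanteau theorem.

**Proof of Lemma 3.1.** By compactness, $\mathfrak D\neq\emptyset$ if and only if $\nu$ is unbounded. Let $\bar\Sigma$ be $(I-\Pi_0)\Sigma(I-\Pi_0)$ divided by its trace norm. Then $\operatorname{tr}(\Pi\bar\Sigma)=(1+\nu(\Sigma))^{-1}$. So $\nu$ is unbounded if and only if some limit $A$ of such matrices has $\operatorname{tr}(\Pi A)=0$, that is, $\operatorname{span}(A)\subseteq\mathfrak M$. Such a limit automatically has rank at most $q<m+q$. ∎

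**Proof of Theorem 3.2.** 1. Let $\nu(\Sigma_j)\to\infty$ and $D(\Sigma_j)\to D$, and write $\mathbf Y_j=\mathbf Y_{\Sigma_j}$. Let $O'$ be open with compact closure in $O$, and let $K>0$ bound $\|R\check\beta\|$ and the operator norm of $\check\Omega$ on $O'$. If $\Pi y\in O'$, then $y\notin N$, and equivariance gives
$$\check\Omega(y)=\check\Omega(\Pi y),\qquad R\check\beta(y)=R\hat\beta(y)+R\check\beta(\Pi y).$$
Since $\mathbf Y_j$ has a density, $\check\Omega(\mathbf Y_j)$ is almost surely nonsingular. On the event $\{\Pi\mathbf Y_j\in O'\}$ it is therefore almost surely positive definite, and
$$T(\mathbf Y_j)\ge K^{-1}\big(\|R\hat\beta(\mathbf Y_j)\|-K\big)_+^2 .$$
The right-hand side diverges in probability by (A.1). Hence
$$\liminf_j\Pr(T(\mathbf Y_j)\ge C)\ge\liminf_j P_{0,D(\Sigma_j)}(O')\ge P_{0,D}(O').$$
Let $O'$ increase to $O$, take the supremum over $D$, and use the invariance of $T$.

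2. For $N=\emptyset$ take $T=F$. If $\mathfrak D\ne\emptyset$, Part 1 applies. If $\mathfrak D=\emptyset$, then $\nu$ is bounded and (A.2) applies.

Now let $N\ne\emptyset$. By (A.3) there are numbers $0<t_1<t_2<\dots$ tending to infinity such that
$$P_{0,\Sigma}(\delta_N\ge1/j)\le a(N)+1/j\quad\text{whenever }\nu(\Sigma)\ge t_j.$$
Choose a continuous nonincreasing $H$ with $H(1/j)=jt_{j+1}$, and define $T$ by (1). If $t_j\le\nu(\Sigma)<t_{j+1}$ and $C\ge1$, then
$$P_{0,\Sigma}(T\ge C)\le P_{0,\Sigma}(\delta_N\ge1/j)+P_{0,\Sigma}(F\ge jt_{j+1})\le a(N)+1/j+\eta(j).$$
Fix $J$. If $\nu(\Sigma)<t_J$, then $P_{0,\Sigma}(T\ge C)\le\eta(CH(1)/t_J)$, which tends to zero as $C\to\infty$. So the limiting size is at most $a(N)+1/J+\eta(J)$. Let $J\to\infty$ and combine with Part 1. ∎

## Appendix B: Auxiliary results and proofs for Section 3.2

We use the following standard facts; see Bochnak, Coste, and Roy (1998).

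- **(S1)** Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. For semialgebraic $\mathfrak C$ this applies to $\mathfrak D$, to $\mathcal U$, and to the families of matrices used below.
- **(S2)** The closure of a semialgebraic set without interior points is a null set.
- **(S3)** If $x$ lies in the closure of a semialgebraic set $S$, there is a continuous curve $c$ on $[0,1]$ with $c(0)=x$ and $c((0,1])\subseteq S$.
- **(S4)** A semialgebraic function that tends to zero as $t\to\infty$ is $O(t^{-b})$ for some $b>0$.

We also use the Yomdin–Gromov parametrization theorem. For a proof of the following version see Pila and Wilkie (2006, Section 5).

- **(S5)** Let $\{(t,x):x\in S_t\}$ be semialgebraic, with all $S_t$ contained in one bounded subset of $\mathbb R^l$, and let $p\in\mathbb N$. There are $I$ and $K$ such that each nonempty $S_t$ is the union of the images of $I$ maps on $(0,1)^l$ of class $C^p$ whose derivatives up to order $p$ are bounded by $K$.

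Weak convergence of Gaussian measures says nothing about expectations of discontinuous functions. The next lemma overcomes this by averaging over the parameters supplied by (S5).

**Lemma B.1.** *Let $(\mathcal A_t)$ be a uniformly bounded semialgebraic family of sets of $d\times d$ matrices. Let $\mathcal A$ be a nonempty set such that $\operatorname{dist}(L,\mathcal A_j)\to0$ as $j\to\infty$, $j\in\mathbb N$, for every $L\in\mathcal A$. Let $\psi_j,\psi:\mathbb R^d\to[0,1]$ be Borel with $\psi_j\to\psi$ in $L^1_{\mathrm{loc}}$, and put*
$$\alpha=\limsup_{j\to\infty}\sup_{L\in\mathcal A_j}E\psi_j(L\mathbf G).$$

*(a) There is a Borel null set $Z$ such that $E(\psi\mathbf 1_{Z^c})(L\mathbf G)\le\alpha$ for all $L\in\mathcal A$.*

*(b) If $\psi=1$ a.e. and $\bigcup_{L\in\mathcal A}\operatorname{span}(L)$ is not a null set, then $\alpha=1$.*

**Proof.** *Step 1: limits of parametrizations.* Let $l=d^2$ and $Q=[0,1]^l$. Apply (S5) with $p=l+2$ to obtain maps $L_{j,1},\dots,L_{j,I}$ parametrizing $\mathcal A_j$. Their derivatives up to order $l+1$ are uniformly Lipschitz and extend to $Q$. By the Arzelà–Ascoli theorem we may pass to a subsequence along which each $L_{j,i}$ converges in $C^{l+1}(Q)$ to a map $L_{\infty,i}$. Compactness of $Q$ gives $\mathcal A\subseteq\bigcup_iL_{\infty,i}(Q)$.

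Fix $i$. On $Q\times\mathbb R^d$ put
$$\Psi_j(\theta,g)=L_{j,i}(\theta)g,\qquad \Psi(\theta,g)=L_{\infty,i}(\theta)g.$$
Let $\mathcal R$ be the relatively open set on which the differential of $\Psi$ has rank $d$, and let $Z_i$ be the image under $\Psi$ of its complement. The set $Z_i$ is $\sigma$-compact. By Sard's theorem, a $C^{l+1}$ map into $\mathbb R^d$ from a manifold of dimension at most $l+d$ has a null set of critical values. Applying this to the product of $\mathbb R^d$ with each relatively open face of $Q$, including its interior, shows that $Z_i$ is null.

*Step 2: a local estimate.* Let $z_0\in\mathcal R$. Choose $d$ of the $l+d$ coordinates for which the partial Jacobian $J_0$ of $\Psi$ at $z_0$ is invertible, and let $2c$ be its smallest singular value. There is a compact box $B\subseteq\mathcal R$, which is a relative neighborhood of $z_0$, on which the partial Jacobians of $\Psi$, and of $\Psi_j$ for large $j$, are within $c$ of $J_0$ in operator norm.

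With the other $l$ coordinates held fixed, these maps are injective on $B$, and their inverses are Lipschitz with constant $1/c$. Fubini's theorem gives
$$\int_{B'}f\circ\Psi\le c^{-d}h^l\int_{\Psi(B')}f\tag{B.1}$$
for every Borel $f\ge0$ and every compact box $B'\subseteq B$ with sides at most $h$. The same holds for $\Psi_j$ with $j$ large.

*Step 3: passing to the limit.* For continuous $\tilde\psi$ we have
$$|\psi_j\circ\Psi_j-\psi\circ\Psi|\le|\psi_j-\tilde\psi|\circ\Psi_j+|\tilde\psi\circ\Psi_j-\tilde\psi\circ\Psi|+|\tilde\psi-\psi|\circ\Psi .$$
Choose $\tilde\psi$ close to $\psi$ in $L^1$ on a ball containing all the images of $B$. Estimate (B.1) controls the integrals over $B$ of the outer terms, and the middle term tends to zero uniformly on $B$. Thus $\psi_j\circ\Psi_j\to\psi\circ\Psi$ in $L^1$ on compact subsets of $\mathcal R$.

Let $\Theta$ be uniform on a nondegenerate cube in $Q$ and independent of $\mathbf G$. Then $L_{j,i}(\Theta)\in\mathcal A_j$ almost surely. Exhausting $\mathcal R$ by compact sets, we obtain
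$$E\big[(\mathbf 1_{\mathcal R}\cdot\psi\circ\Psi)(\Theta,\mathbf G)\big]\le\alpha.\tag{B.2}$$

*Step 4: proof of (a).* Let $Z$ be a Borel null set containing all $Z_i$ and all points that are not Lebesgue points of $\psi$. Fix $i$ and $\theta\in Q$. Let $\Theta_h$ be uniform on a cube in $Q$ of side $h$ containing $\theta$, and let $\Xi_h$ be uniform on $[0,h]^d$, with $\Theta_h,\Xi_h,\mathbf G$ independent. As $h\to0$, the law of $\mathbf G+\Xi_h$ converges to that of $\mathbf G$ in total variation. So (B.2) yields
$$\limsup_{h\to0}E\big[(\mathbf 1_{\mathcal R}\cdot\psi\circ\Psi)(\Theta_h,\mathbf G+\Xi_h)\big]\le\alpha.\tag{B.3}$$

Condition on $\mathbf G=g$, where $v=\Psi(\theta,g)\notin Z$. Then $(\theta,g)\in\mathcal R$. For small $h$, the conditional expectation in (B.3) is the average of $\psi\circ\Psi$ over a cube of side $h$ containing $(\theta,g)$. The image of this cube lies in a ball of radius $O(h)$ around $v$. Apply (B.1) with $f=|\psi-\psi(v)|$ and divide by $h^{l+d}$. Since $v$ is a Lebesgue point, the average converges to $\psi(v)$. Fatou's lemma now gives $E(\psi\mathbf 1_{Z^c})(L_{\infty,i}(\theta)\mathbf G)\le\alpha$.

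*Step 5: proof of (b).* The union of the spans is not contained in $\bigcup_iZ_i$, so $\mathcal R\neq\emptyset$ for some $i$. Hence there are a nondegenerate cube $Q'\subseteq Q$, a point $g_0$, and a $d\times d$ minor of the differential of $\Psi$ that does not vanish on $Q'\times\{g_0\}$. For fixed $\theta\in Q'$ this minor is a nonzero polynomial in $g$. Thus $(\Theta,\mathbf G)\in\mathcal R$ almost surely when $\Theta$ is uniform on $Q'$. By (B.1), $\psi\circ\Psi=1$ a.e. on $\mathcal R$. The left-hand side of (B.2) is therefore one. ∎

**Proof of Theorem 3.4.** Identify $\mathfrak M^\perp$ with $\mathbb R^m$.

1. We may assume $\mathfrak D\ne\emptyset$. Put
$$\mathcal A_t=\{D(\Sigma)^{1/2}:\Sigma\in\mathfrak C,\ \nu(\Sigma)\ge t\},\qquad \mathcal A=\{D^{1/2}:D\in\mathfrak D\}.$$
Then $\mathcal A$ lies in the closure of every $\mathcal A_t$. For $c\in\mathbb N$, (2) and (A.1) give
$$E_{0,D(\Sigma)}\phi_c\le\operatorname{size}(\phi)+\Pr(\chi_1^2\le qc^2/\nu(\Sigma)).$$
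Lemma B.1(a), with $\psi_j=\psi=\phi_c$, provides a null set $Z_c$ such that $E_{0,D}(\phi_c\mathbf 1_{\mathbb R^m\setminus Z_c})\le\operatorname{size}(\phi)$ for all $D\in\mathfrak D$. Replace each $Z_c$ by $\bigcup_cZ_c$ and apply monotone convergence.

2. Let $Z$ attain $a^*(\psi)$. Let $Z'$ be the set of $v\ne0$ for which $Z$ meets the line $\mathbb Rv$ in positive length. Polar coordinates in $\mathbb R^m$ show that $Z'$ is a Borel null set. Polar coordinates in $\operatorname{span}(D)$ show that $P_{0,D}(Z\setminus Z')=0$. We may thus replace $Z$ by $Z'$, which is invariant under multiplication by nonzero scalars.

By Lusin's theorem there are increasing compact symmetric subsets $S_j$ of the unit sphere of $\mathfrak M^\perp$ with the following properties: they avoid $Z'$, the restriction of $\psi$ to each is continuous, and their union has full surface measure. For $y\notin\mathfrak M$ put
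$$\psi_j(y)=\psi(y)\mathbf 1\{\Pi y/\|\Pi y\|\in S_j\}.$$
These functions are invariant and upper semicontinuous, and $E_{0,D}\psi_j\le\alpha$ for all $D\in\mathfrak D$. By (A.3) with $\varepsilon=\alpha/j$, there are $0=t_1<t_2<\dots$ tending to infinity such that
$$(1-j^{-1})E_{0,\Sigma}\psi_j\le\alpha(1-j^{-2})\quad\text{whenever }\nu(\Sigma)\ge t_j .$$
The case $j=1$ is trivial.

Choose positive increasing $c_j$ with $\eta(c_{j+1}/t_{j+1})\le\alpha j^{-2}$. Set $\phi=0$ on $\mathfrak M$, and elsewhere set
$$\phi=\sup_j\,(1-j^{-1})\psi_j\mathbf 1\{F\ge c_j\}.$$
This test is $G(\mathfrak M_0)$-invariant, and $\phi_\infty=\lim_j\psi_j=\psi$ a.e. For every $j$,
$$\phi\le(1-j^{-1})\psi_j+\mathbf 1\{F\ge c_{j+1}\}.$$
Take $j$ with $t_j\le\nu(\Sigma)<t_{j+1}$. Then (A.2) gives $E_{0,\Sigma}\phi\le\alpha$.

3. If $\mathcal U$ has no interior point, take $Z=\mathcal U\cap\mathfrak M^\perp$, which is null in $\mathfrak M^\perp$ by (S2). Otherwise let $Z$ be any Borel null set. Apply Lemma B.1(b) with $\mathcal A_t=\mathcal A=\{D^{1/2}:D\in\mathfrak D\}$ and $\psi_j=\psi=\mathbf 1_{Z^c}$. ∎

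**Lemma B.2.** *Let $\mathfrak C$ be semialgebraic, and let $N\supseteq\mathcal U$ be nonempty, admissible, and semialgebraic. For all large $p$, the laws of $(1+F)\delta_N^{\,p}$ under $P_{0,\Sigma}$, $\Sigma\in\mathfrak C$, form a tight family.*

**Proof.** Put
$$\zeta(\Sigma)=\max_{\|g\|\le1}\operatorname{dist}(D(\Sigma)^{1/2}g,N)\in(0,1].$$
Because $\mathcal U\subseteq N$, a subsequence argument shows that $\sup\{\zeta(\Sigma):\nu(\Sigma)\ge t\}\to0$ as $t\to\infty$. By (S1) and (S4), $(1+\nu)\zeta^p$ is bounded on $\mathfrak C$ for all large $p$. Write
$$(1+F)\delta_N^{\,p}=\frac{1+F}{1+\nu}\cdot\Big(\frac{\delta_N}{\zeta}\Big)^p\cdot(1+\nu)\zeta^p .$$
The first factor is tight by (A.2). The variable $\delta_N$ has the law of $\delta_N(D(\Sigma)^{1/2}\mathbf G)$, which is at most $\zeta\|\mathbf G\|/\|D(\Sigma)^{1/2}\mathbf G\|$. Since $\|D(\Sigma)^{1/2}\mathbf G\|^2\ge\chi_1^2/m$, the second factor is tight as well. ∎

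**Proof of Theorem 3.5.** Part 1 follows from Parts 1 and 3 of Theorem 3.4, since $a^*$ is unaffected by changes on a null set of $\mathfrak M^\perp$. In Part 2, $N$ is admissible by (S2), the statistic is (1) with $H(x)=x^{-p}$, and Lemma B.2 applies. ∎

## Appendix C: Auxiliary results and proofs for Section 4

**Proof of Theorem 4.1.** The second claim follows from Theorem 3.5. For the first, let $\phi$ be distance-consistent.

*Step 1: removing $\mathfrak M_0$.* We use the averaging argument familiar from the Hunt–Stein theorem. Let $\bar\phi$ be a $[0,1]$-valued Borel version of a weak-star subsequential limit of the functions $x\mapsto E\phi(x+j\Pi_0\mathbf G)$ in $L^\infty(\mathfrak M_0^\perp)$.

For fixed $u\in\mathfrak M_0$, the total variation distance between $N(u,j^2\Pi_0)$ and $N(0,j^2\Pi_0)$ tends to zero. Let $\mathbf Y\sim N(\mu,V)$ be nonsingular and independent of $\mathbf G$. Along the subsequence, dominated convergence gives
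$$E\bar\phi(\mathbf Y-\Pi_0\mathbf Y)=\lim_jE\phi(\mathbf Y+j\Pi_0\mathbf G).$$
Each term on the right is an average of $E_{\mu+u,V}\phi$ over $u\in\mathfrak M_0$. So $y\mapsto\bar\phi(y-\Pi_0y)$ is distance-consistent and has size at most $\operatorname{size}(\phi)$.

*Step 2: rescaling.* Write the points of $\mathfrak M_0^\perp$ as $(x,v)\in\mathbb R\times\mathbb R^m$, where $v$ represents the residuals. Put $\psi_j(x,v)=\bar\phi(jx,v)$. For bounded $B$, (3) shows that the integral of $1-\bar\phi$ over $[u,u+1]\times B$ tends to zero as $|u|\to\infty$. Taking Cesàro means gives $\psi_j\to1$ in $L^1_{\mathrm{loc}}$.

Let $\Lambda_s=\operatorname{diag}(s,I_m)$. The covariance matrix of $(I-\Pi_0)\mathbf Y_\Sigma$ can be written as $\Lambda_{\sqrt{\nu(\Sigma)}}W(\Sigma)\Lambda_{\sqrt{\nu(\Sigma)}}$, where $W(\Sigma)$ has diagonal blocks $1$ and $D(\Sigma)$. Let $\mathfrak W$ be the set of limits of $W(\Sigma_j)$ along sequences with $\nu(\Sigma_j)\to\infty$. Define
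$$\mathcal A_t=\{\Lambda_{\sqrt{\nu(\Sigma)}/t}W(\Sigma)^{1/2}:\nu(\Sigma)\le t^2\},\qquad\mathcal A=\{\Lambda_sW^{1/2}:W\in\mathfrak W,\ 0<s\le1\}.$$
The family $(\mathcal A_t)_{t\geq1}$ is uniformly bounded and semialgebraic, and $E\psi_j(L\mathbf G)\le\operatorname{size}(\phi)$ for $L\in\mathcal A_j$.

Fix $W\in\mathfrak W$ and $s\in(0,1]$. Apply (S3) to the set $\{(W(\Sigma),1/\nu(\Sigma)):\Sigma\in\mathfrak C\}$ at the point $(W,0)$. For all large $j$, the intermediate value theorem gives $\Sigma_j$ with $\nu(\Sigma_j)=s^2j^2$, and these satisfy $W(\Sigma_j)\to W$. Hence $\operatorname{dist}(\Lambda_sW^{1/2},\mathcal A_j)\to0$.

*Step 3: the union of the spans.* Let $\mathcal U'$ be the semialgebraic set of $v$ such that $(x,v)\in\operatorname{span}(W)$ for some $W\in\mathfrak W$ and some $x\ne0$. Each $D\in\mathfrak D$ is the lower block of some $W\in\mathfrak W$, and $\operatorname{span}(W)$ projects onto $\operatorname{span}(D)$. Since $W_{11}=1$, the points with $x\neq0$ are dense in $\operatorname{span}(W)$. So the closure of $\mathcal U'$ contains $\mathcal U\cap\mathfrak M^\perp$, and by (S2) the set $\mathcal U'$ has an interior point.

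Over each $v\in\mathcal U'$, the semialgebraic set $\bigcup_{L\in\mathcal A}\operatorname{span}(L)$ contains a segment $\{(sx,v):0<s\le1\}$ with $x\neq0$. It is therefore not null. Lemma B.1(b) gives $\operatorname{size}(\phi)=1$. ∎

For Theorem 4.3 we need a set with prescribed projections. Such sets go back to Besicovitch; see Talagrand (1980) and Falconer (1986). We give a proof because we also need a measure on the set. The building block is the digit construction found in Sawyer (1987) and Keich (1999). For $z\in\mathbb R^2$ write $p_x(z)=z_1+xz_2$, and let $p_x\mathsf m$ denote the image of a measure $\mathsf m$.

**Lemma C.1.** *There are a compact set $A\subset\mathbb R^2$ and a probability measure $\mathsf m$ on $A$ such that $p_x(A)$ is null for every $x<0$, and $p_x\mathsf m$ is absolutely continuous for a.e. $x>0$.*

**Proof.** *Step 1: the building block.* Given $j,\ell\in\mathbb N$, put $s_i=\min(i/\ell,1)$. Let $\mathsf n$ be the law of
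$$\sum_{i\ge1}\epsilon_i2^{-i}(1-s_i,\ s_i/j),$$
where the $\epsilon_i$ are independent and uniform on $\{0,1\}$. Its support $S$ lies in the unit disc. The measure $p_x\mathsf n$ is the law of $\sum\epsilon_i2^{-i}c_i$, where $c_i=1-s_i(1-x/j)$.

For $x>0$, the sum over $i>\ell$ is uniform on $[0,2^{-\ell}x/j]$, so $p_x\mathsf n$ has a density. If $1/j\le x\le j$, the $c_i$ are nonincreasing. Two digit strings of length $\ell$ that first differ at $i$ then give partial sums at distance at least
$$2^{-i}c_i-\sum_{i<h\le\ell}2^{-h}c_h\ge2^{-\ell}x/j .$$
The $2^\ell$ intervals therefore do not overlap, and the density is at most $j/x\le j^2$.

For $-j\le x<0$, put $h=\lceil\ell/(1-x/j)\rceil\le\ell$. Then $|c_i|\le2(i-h+1)/\ell$ for $i>h$. So $p_x(S)$ is covered by $2^h$ intervals, each of length
$$\sum_{i>h}2^{-i}|c_i|\le6\cdot2^{-h}/\ell .$$
Hence the closed $2^{-\ell}/\ell$-neighborhood of $p_x(S)$ has measure at most $8/\ell$.

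*Step 2: iteration.* We construct probability measures $\mathsf m_j$, with $p_x\mathsf m_j$ absolutely continuous for all $x>0$, and numbers $r_j\in(0,1]$. Let $A_j$ be the closed $r_j$-neighborhood of the support of $\mathsf m_j$. Start with $\mathsf m_0$ uniform on the unit disc and $r_0=1$. Identifying measures on the line with their densities, write
$$\Delta_j(\mathsf m,\mathsf m')=\int_{1/j}^j\|p_x\mathsf m-p_x\mathsf m'\|_{L^1}\,dx .$$

At stage $j$ put $b=6j^54^j$ and $\ell=j(b+1)$. Let $\mathsf n_\varepsilon$ be the measure of Step 1 scaled by $\varepsilon$. By continuity of translation in $L^1$ and dominated convergence, we can fix $0<\varepsilon\le r_{j-1}/2$ with
$$\Delta_j(\mathsf m_{j-1}*\mathsf n_\varepsilon,\ \mathsf m_{j-1})\le2^{-j}.$$

Let $\hat{\mathsf m}$ be the empirical measure of $M=\lceil b/\varepsilon\rceil$ independent draws from $\mathsf m_{j-1}$. For $1/j\le x\le j$, the density of $p_x(\hat{\mathsf m}*\mathsf n_\varepsilon)$ is an average of $M$ independent random densities bounded by $j^2/\varepsilon$. Its mean is the density of $p_x(\mathsf m_{j-1}*\mathsf n_\varepsilon)$, so the expected squared $L^2$ distance between the two is at most $j^2/(\varepsilon M)\le j^2/b$. Both are supported in $p_x(A_0)$, an interval of length at most $6j$. The Cauchy–Schwarz inequality gives
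$$E\Delta_j(\hat{\mathsf m}*\mathsf n_\varepsilon,\ \mathsf m_{j-1}*\mathsf n_\varepsilon)\le j(6j^3/b)^{1/2}=2^{-j}.$$

Fix a realization with all draws in the support of $\mathsf m_{j-1}$ and with this distance at most $2^{-j}$. Put $\mathsf m_j=\hat{\mathsf m}*\mathsf n_\varepsilon$ and $r_j=\varepsilon2^{-\ell}/(2j\ell)$. Then $A_j\subseteq A_{j-1}$ and $\Delta_j(\mathsf m_j,\mathsf m_{j-1})\le2^{1-j}$. For $-j\le x<0$ the map $p_x$ is $2j$-Lipschitz. By Step 1, $p_x(A_j)$ then has measure at most $8\varepsilon M/\ell\le8/j$.

*Step 3: the limit.* Let $A=\bigcap_jA_j$, and let $\mathsf m$ be a weak subsequential limit of $(\mathsf m_j)$. Then $\mathsf m(A)=1$, and $p_x(A)$ is null for $x<0$. Since $\sum_j\Delta_j(\mathsf m_j,\mathsf m_{j-1})<\infty$, the sequence $p_x\mathsf m_j$ is Cauchy in $L^1$ for a.e. $x>0$. Its limit is a density of $p_x\mathsf m$. ∎

**Proof of Theorem 4.3.** Take $A$ and $\mathsf m$ from Lemma C.1. Let $g_1,\dots,g_m$ be jointly normal with mean zero and variance one, and uncorrelated except for the pair $(g_1,g_2)$. Choose the correlation of this pair in $(-1,1)$ so that $\Pr(g_1g_2>0)=a$. In orthonormal coordinates on $\mathfrak M^\perp$ put
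$$\mathbf V_z=(g_1,\ g_2,\ z_1g_1+z_2g_2,\ g_4,\dots,g_m),$$
and let $B_z$ be its covariance matrix as a random vector in $\mathbb R^n$. Define
$$\mathfrak C=\{B_z+t^{-1}\Pi+t(I-\Pi):z\in A,\ t\ge1\}.$$
Since $A$ is compact, $\mathfrak D=\{B_z/\operatorname{tr}B_z:z\in A\}$.

The set
$$N=\mathfrak M+\{v\in\mathfrak M^\perp:v_1v_2\le0,\ v_3=z_1v_1+z_2v_2\text{ for some }z\in A\}$$
is closed and $G(\mathfrak M)$-invariant. It is null by Lemma C.1 and Fubini's theorem. For $z\in A$ we have $\mathbf V_z\notin N$ exactly when $g_1g_2>0$. Thus $a(N)=a$, and Theorem 3.2 provides the required statistic.

For the lower bound, draw $\mathbf z$ from $\mathsf m$, with $\mathbf z$, $(g_i)$, and the standard normal vectors $\mathbf G,\mathbf G'$ independent. Put
$$\mathbf Y_t=\mu_t+\mathbf V_{\mathbf z}+(I-\Pi)\mathbf G+t^{-1/2}\Pi\mathbf G,\qquad\mu_t=(t-1)^{1/2}(I-\Pi)\mathbf G' .$$
The law of $\mathbf Y_t$ is a mixture of null distributions. By Lemma C.1, the law of $\mathbf V_{\mathbf z}+(I-\Pi)\mathbf G$ restricted to the event $\{g_1g_2>0\}$ has a density $p$ on $\mathbb R^n$, of total mass $a$. Adding the independent term $t^{-1/2}\Pi\mathbf G$ turns $p$ into a function $p_t$, and $p_t\to p$ in $L^1$ as $t\to\infty$. Also $\|\Pi_1\mu_t\|\to\infty$ in probability. For distance-consistent $\phi$, (3) gives
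$$\operatorname{size}(\phi)\ge E\int\phi(\mu_t+y)p_t(y)\,dy\ \to\ a.\qquad∎$$

## Appendix D: Proofs for Section 5

**Proof of Theorem 5.1.** Put $\mathsf e(\omega)=(e^{\iota\omega},\dots,e^{\iota n\omega})'$, where $\iota$ is the imaginary unit. Let $\varphi$ be a real polynomial of degree at most two, with $\varphi(0)=1$ and no zero in the closed unit disc. Then
$$V_\varphi=\int_{-\pi}^\pi\mathsf e(\omega)\mathsf e(\omega)^*\,|\varphi(e^{\iota\omega})|^{-2}\,d\omega$$
is a positive multiple of an element of $\mathfrak C_{\mathrm{AR}(2)}$. Since $|\varphi|\le4$ on the unit circle, $V_\varphi-cI$ is nonnegative definite for $c=\pi/8$. We construct a sequence $V_j$ of such matrices with
$$\sup_j\operatorname{tr}(\Pi V_j)<\infty,\qquad\operatorname{tr}(\Pi_1V_j)\to\infty.\tag{D.1}$$

The two traces are twice the integrals over $[0,\pi]$ of $\|\Pi\mathsf e\|^2|\varphi|^{-2}$ and $\|\Pi_1\mathsf e\|^2|\varphi|^{-2}$. Write $\rho=\rho(\gamma)$. The real and imaginary parts of the derivative $\mathsf e^{(s)}(\gamma)$ span the column space of $E_{n,s}(\gamma)$. This space lies in $\mathfrak M_0$ for $s<\rho$. For $s=\rho$ it lies in $\mathfrak M$ but not in $\mathfrak M_0$. Taylor's theorem gives a constant $K$ with
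$$\|\Pi\mathsf e(\omega)\|^2\le K|\omega-\gamma|^{2\rho+2}\ \text{ on }[0,\pi],\qquad\|\Pi_1\mathsf e(\omega)\|^2\ge K^{-1}|\omega-\gamma|^{2\rho}\ \text{ near }\gamma.\tag{D.2}$$

For an integer $p\ge1$, $0<\xi\le1$, and $\varepsilon=\xi^{2p}$, we have
$$\int_{-\pi}^\pi\frac{x^{2p}\,dx}{\varepsilon^2+(x-\xi)^2}\le K_p,\qquad\int_\xi^{\xi+\varepsilon}\frac{x^{2p-2}\,dx}{\varepsilon^2+(x-\xi)^2}\ge\frac1{2\xi^2}.\tag{D.3}$$
The first bound holds because $x^{2p}$ is at most a constant times $(x-\xi)^2+\varepsilon$, and $\int_{\mathbb R}(\varepsilon^2+u^2)^{-1}du=\pi/\varepsilon$. For the second, the integrand is at least $\xi^{2p-2}/(2\varepsilon^2)$.

Recall that $|1-(1-\varepsilon)e^{\iota u}|^2=\varepsilon^2+4(1-\varepsilon)\sin^2(u/2)$, and put
$$\varphi_\vartheta(z)=(1-(1-\varepsilon)e^{\iota\vartheta}z)(1-(1-\varepsilon)e^{-\iota\vartheta}z).$$
Below, $\asymp$ denotes equality up to factors that are bounded and bounded away from zero, uniformly in $\omega\in[0,\pi]$ and in small $\xi$ and $\varepsilon$.

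*Case 1: $0<\gamma<\pi$.* Take $p=\rho+1$, $\varphi=\varphi_{\gamma+\xi}$, and $x=\omega-\gamma$. Then $|\varphi(e^{\iota\omega})|^2\asymp\varepsilon^2+(x-\xi)^2$. As $\xi\to0$, (D.2) and (D.3) give (D.1).

*Case 2: $\gamma\in\{0,\pi\}$ and $\rho\ge1$.* Take $p=\rho$, $\varphi=\varphi_{|\gamma-\xi|}$, and $x=|\omega-\gamma|$. Then
$$|\varphi(e^{\iota\omega})|^2\asymp(\varepsilon^2+(x-\xi)^2)(x+\xi)^2 .$$
We have $x^{2\rho+2}/(x+\xi)^2\le x^{2p}$. For $x\ge\xi$ we also have $x^{2\rho}/(x+\xi)^2\ge x^{2p-2}/4$. Again (D.2) and (D.3) give (D.1).

*Case 3: $\gamma\in\{0,\pi\}$ and $\rho=0$.* Take $\varphi(z)=1-(1-\varepsilon)z\cos\gamma$. Then $|\varphi(e^{\iota\omega})|^2\asymp\varepsilon^2+(\omega-\gamma)^2$. By (D.2), the first trace stays bounded as $\varepsilon\to0$, and the second is at least a constant times $1/\varepsilon$.

This proves (D.1). Every accumulation point of $\Pi V_j\Pi/\operatorname{tr}(\Pi V_j)$ belongs to $\mathfrak D$ and dominates a positive multiple of $\Pi$. It therefore has rank $n-k$.

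Finally, let $\phi$ be distance-consistent. Represent the null distribution $N(0,V_j)$ as the law of $\mathbf Z_j+c^{1/2}\mathbf G$, with $\mathbf Z_j\sim N(0,V_j-cI)$ independent of $\mathbf G$. By (D.1), $\Pi\mathbf Z_j$ is tight and $\|\Pi_1\mathbf Z_j\|\to\infty$ in probability. For each $M$, the densities of $N(v,cI)$ with $\|v\|\le M$ are bounded by a single integrable function $p_M$. Conditioning on $\mathbf Z_j$ gives
$$1-E_{0,V_j}\phi\le\Pr(\|\Pi\mathbf Z_j\|>M)+E\int\big(1-\phi((I-\Pi)\mathbf Z_j+y)\big)p_M(y)\,dy .$$
The last term tends to zero as $j\to\infty$, by (3) and bounded convergence. Letting $M\to\infty$ shows that $E_{0,V_j}\phi\to1$. ∎

**Proof of Corollary 5.2.** We verify (4) as PP do. A column of $X$ lies outside $\mathfrak M_0$ if the corresponding column of $R$ is nonzero. In the polynomial case this gives $\rho(0)\le d$, and in the cyclical case it gives $\rho(\omega)=0$. So (4) holds with $\gamma=0$ or $\gamma=\omega$. ∎

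**Proof of Corollary 5.3.** If $\mathcal U\not\subseteq N$, some $\operatorname{span}(D)$ is not contained in the linear space $N$. Then $P_{0,D}(N)=0$, and Theorem 3.2 gives size one.

Suppose $\mathcal U\subseteq N$. The linear map $R\check\beta$ vanishes on $\mathfrak M_0$, so $\|R\check\beta(y)\|^2$ is at most a constant times $(1+F(y))\|\Pi y\|^2$. The forms $Q_1$ and $Q_2$ are comparable to $\|\Pi y\|^2$, and $Q_3$ is comparable to $\operatorname{dist}(y,N)^2$. Hence, outside $N$ and for every $p>0$,
$$T\le K(1+F)\exp(-\delta_N^{-2}/K)\le K_p(1+F)\delta_N^{\,p}$$
with suitable constants $K$ and $K_p$. Lemma B.2 completes the proof. ∎
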